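# Detecting Corrupted Labels Without Growing the Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

The SimiFeat detector of Zhu, Dong and Liu repeats a $k$-nearest-neighbor vote over $M$ epochs of random data augmentation and returns the majority decision. Its analysis covers one epoch, where a fixed $k$ leaves an error floor. We ask what the epochs compute when neither $k$ nor the augmentation changes with the sample size. We prove an extension of the Cover–Hart theorem to arbitrary augmentations: the neighborhoods of a point across epochs converge to a Poisson model in which the recurrence of neighbors depends only on the atoms of the augmentation. It follows that the vote of the neighbors removes the floor at every noise rate below $1/2$ if and only if two augmentations of one instance almost never give the same feature. We also show that the dimension of the augmentation acts as a bandwidth. With $2\alpha$ nuisance dimensions, the untuned detector resolves $\alpha$-Hölder signals at the minimax scale, at every instance of every dataset, with constants independent of the feature dimension.

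## 1. Introduction

A corrupted label can often be recognized because it disagrees with the labels of similar instances. Zhu, Dong and Liu (2022) build a training-free detector on this observation. In each epoch, their algorithm augments every instance at random, extracts features, and checks each label against its $k$ nearest neighbors. A label is reported if most epochs flag it. They use $k=10$ and $M=21$ on CIFAR and motivate the repetition as variance reduction.

**Limitations of the single-epoch analysis.** Their Proposition 4.1 describes a tradeoff in $k$: small neighborhoods are noisy, and large ones mix classes. With two classes, $k=10$ and noise rate $0.4$, one epoch errs with probability $0.247$ even if every neighborhood is pure. The effect of more epochs is not obvious, because they all reuse the same noisy labels. If an instance keeps meeting the same neighbors, repetition gains nothing.

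We show that the epochs can replace a growing $k$, and we determine when they do. Our contributions are:

- *A limit theorem:* We find the joint limit of the neighborhoods of a point over any number of epochs, for every augmentation and feature extractor that produce no distance ties (Theorem 3.2).
- *A characterization:* The floor disappears at all noise rates below $1/2$ exactly when the augmented features of an instance have no atoms. Atoms of mass at most $a_0$ leave a floor exponentially small in $1/a_0$ (Theorem 4.1).
- *A finite-sample guarantee:* For diffuse augmentations and $M$ of order $\log N$, the error is $O(\delta_k+1/N)$, where $\delta_k$ is the clusterability parameter (Theorem 4.3).
- *Optimality without tuning:* Augmentations of dimension $2\alpha$ balance bias and variance separately at each instance (Theorem 4.4).

### 1.1 Related Works

**$k$-NN for noisy labels.** The limit of the fixed-$k$ rule is due to Cover and Hart (1967), with a distribution-free treatment by Devroye (1981). Consistency results under label noise let $k$ grow with the sample (Gao et al., 2016; Reeve and Kabán, 2019; Cannings et al., 2020; Bahri et al., 2020; Cheng and Duchi, 2025). Here $k$ stays fixed.

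**Averaging randomized neighbors.** The closest work makes the nearest neighbor rule consistent by bagging (Hall and Samworth, 2005; Biau et al., 2010) or by randomly perturbing the ranks (Biau et al., 2008). The idea that averaging can repair this rule is theirs. These results concern specific randomizations whose strength must grow with the sample size, and the optimal bagging rate requires tuning to the dimension. We treat arbitrary augmentations that are held fixed. The geometric weights of subsampling appear as one case of our limit. For $k=1$, the limiting pattern is a regenerative composition in the sense of Gnedin and Pitman (2005).

**Theory of augmentation.** Dao et al. (2019) relate $k$-NN on an augmented training set to a kernel classifier, and Chen et al. (2020) explain augmentation as variance reduction over orbits. Mentch and Zhou (2022) show that pure noise features can improve bagging. Section 4.3 uses a content–style model in the spirit of von Kügelgen et al. (2021).

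**Locally optimal weights.** The benchmark in Theorem 4.4 is classical. It can be attained by optimizing weights from known distances (Sacks and Ylvisaker, 1978; Anava and Levy, 2016); see Kpotufe (2011) for a local choice of $k$. What is new is that the epoch loop attains it without computing weights or observing the content distances. Our bound on the implicit weights resembles the stability argument for perturbed leaders (Kalai and Vempala, 2005).

## 2. Preliminaries

**Instances.** Let $(X_n,\widetilde Y_n)$, $0\le n\le N$, be i.i.d., with $N>k$. The clean label $Y_n\in[K]$ is a function of $X_n$. The noise may depend on the instance and satisfies $\mathbb P(\widetilde Y\ne Y\mid X)\le\eta$. By symmetry we study instance $0$. Write $\mathbf X=(X_0,\dots,X_N)$.

**Views.** Augmenting $x$ and extracting its feature gives a random *view* in $\mathbb R^D$, with law $A_x$. Given the data, the views $Z_n^m\sim A_{X_n}$ are independent over instances $n$ and epochs $m$. Let $\nu$ be the marginal law of a view $Z$, and let $\mathbb B(z,r)$ denote a closed ball.

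We exclude distance ties: for $\nu$-almost every $z$, the variable $\|Z-z\|$ has no atoms. This holds, for example, if $\nu$ has a density. The individual laws $A_x$ may still have atoms.

**Definition 2.1 (Atom mass).** The *atom mass* of a view is $a=A_X(\{Z\})$. Its mean
$$q=\mathbb E a=\mathbb P(Z_0^1=Z_0^2)$$
is the *repeat probability*.

An extractor that is invariant to the augmentation has $q=1$. If each instance has $G$ equally likely distinct views, then $q=1/G$.

**Clusterability.** Let $S^m$ list, in order, the indices of the $k$ nearest neighbors of $Z_0^m$ among $Z_1^m,\dots,Z_N^m$. Following Zhu et al. (2022), put
$$\delta_k=\mathbb P(Y_j\ne Y_0\text{ for some }j\in S^1).$$
The views are *label-preserving* if $Y$ is almost surely a function of $Z$.

**Corrupted label detection.** Epoch $m$ flags instance $0$ with probability $\varphi(\widetilde Y_0;(\widetilde Y_j)_{j\in S^m})$, for a fixed function $\varphi$. The detector returns the majority of the $M$ flags, where $M$ is odd. We write $\mathrm{Err}$ for the probability that this decision differs from $\mathbf 1(\widetilde Y_0\ne Y_0)$.

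Our two main choices of $\varphi$ flag an instance when a plurality label differs from $\widetilde Y_0$. The *leave-out vote* counts the $k$ neighbors. The *inclusive vote*, which is the one in SimiFeat, also counts $\widetilde Y_0$. Suppose all neighbors have clean label $Y_0$. Then for every value of $\widetilde Y_0$, a flag is wrong with probability at most
$$\varepsilon=\begin{cases}\mathbb P(\mathrm{Bin}(k,\eta)\ge k/2)&\text{(leave-out)},\\ \mathbb P(\mathrm{Bin}(k,\eta)\ge (k-1)/2)&\text{(inclusive)},\end{cases}$$
because otherwise $Y_0$ has a strict majority. Set $\Delta=1/2-\varepsilon$. We have $\Delta>0$ for the leave-out vote when $k$ is odd and $\eta<1/2$, and for the inclusive vote when $k=10$ and $\eta\le0.45$.

The loss $1-F_1$ is at most the number of wrong decisions divided by the number of corrupted labels. So $\mathrm{Err}\to0$ implies $F_1\to1$ in probability whenever the corruption rate is positive.

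## 3. Voting over Many Epochs

### 3.1 Intuitions

Suppose instance $j$ is a neighbor of a point $z$ in one epoch. For large $N$ the neighborhood is tiny, so $j$ returns in a later epoch only if it essentially repeats its view. This has probability $a$. Any other move, however small, eventually exceeds the radius of the neighborhood.

To state this precisely we use the run *anchored at $z$*, in which $Z_0^m=z$ for all $m$ and the other instances are augmented as usual. Given the data, the flag probability of the actual algorithm is the average of the anchored flag probabilities over $z\sim A_{X_0}$.

### 3.2 The Limit of the Neighborhoods

Let $\Lambda_z$ be the conditional law of $(a,\widetilde Y)$ given $Z=z$.

**Definition 3.1 (Limit experiment at $z$).** Draw once a Poisson process of *recurring neighbors* $(t,a,y)\in(0,\infty)\times(0,1]\times[K]$, with intensity $dt\,\Lambda_z(da,dy)/a$. Then, independently in each epoch:

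1. Retain each recurring neighbor independently with its probability $a$.
2. Add a fresh Poisson process of neighbors $(t,y)$ with intensity $dt\,\Lambda_z(\{0\},dy)$.
3. List the $k$ neighbors present with the smallest $t$.

The *configuration* of a run records the labels in its $kM$ list positions, and which positions are occupied by the same neighbor.

**Theorem 3.2.** *Fix $k$ and $M$. For $\nu$-almost every $z$, the configuration of the run anchored at $z$ converges in distribution, as $N\to\infty$, to that of the limit experiment.*

*Moreover, for each value of $\widetilde Y_0$, the anchored flag probability given the data converges in distribution to the flag probability of the limit experiment given its recurring neighbors.*

The theorem needs no continuity of the extractor or of the label probabilities.

**Example.** If $a\equiv1$, all epochs see the same $k$ labels, drawn independently from the law of $\widetilde Y$ given $Z=z$. This is the Cover–Hart limit. If $a$ is a constant in $(0,1)$ and $k=1$, the $i$th recurring neighbor has weight $a(1-a)^{i-1}$, as in subsampled bagging. If $a\equiv0$, every epoch receives fresh labels. This last case extends to the actual algorithm.

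**Corollary 3.3.** *Let $\Phi(z,y)=\mathbb E\varphi(y;L_1,\dots,L_k)$, where the $L_i$ are i.i.d. with the law of $\widetilde Y$ given $Z=z$. If $q=0$, then in the unanchored algorithm*
$$\mathbb P(\text{epoch 1 flags}\mid\text{data})\longrightarrow\int\Phi(z,\widetilde Y_0)\,A_{X_0}(dz)\qquad\text{in }L^1.$$

For any $q$, the repeat probability controls the overlap $\Omega_N=\mathbb E|S^1\cap S^2|/k$ of the unanchored lists from both sides.

**Proposition 3.4.** $\;q^2/2\le\liminf\Omega_N\le\limsup\Omega_N\le q.$

Both orders occur. Let $X=(U_1,\dots,U_G)$ have uniform coordinates in $[0,1]$, and let the view be $U_g+3g$ with $g$ uniform in $[G]$. Take $k=1$. If the coordinates are equal, then $\Omega_N\to q/(2-q)$. If they are independent, then $\Omega_N\to q^2/(2-q)$.

### 3.3 A Bound for the Final Decision

Define the *recurrence*
$$w=\max_{1\le j\le N}\mathbb P(j\in S^1\mid\mathbf X).$$
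It involves no labels, so it can be estimated by rerunning the augmentation.

**Proposition 3.5.** *For either vote and $0<t<\Delta$,*
$$\mathrm{Err}\le\frac{\delta_k}{t}+\mathbb E\exp\!\left(-\frac{2(\Delta-t)^2}{w+1/M}\right).$$

In this bound the epochs count as $(w+1/M)^{-1}$ independent votes.

## 4. How Does Augmentation Affect Detection?

All results in this section concern the unanchored algorithm.

### 4.1 When Does the Error Floor Vanish?

**Theorem 4.1.** *Fix $k$ and suppose the views are label-preserving.*

*(a) For either vote with $\Delta>0$, if $a\le a_0$ almost surely, then*
$$\limsup_{N\to\infty}\mathrm{Err}\le\exp\!\left(-\frac{2\Delta^2}{a_0+1/M}\right).$$
*If $M\to\infty$ with $N$, the term $1/M$ can be dropped. In particular, $\mathrm{Err}\to0$ if $q=0$ and $M\to\infty$ at any speed.*

*(b) Suppose $q>0$, $K=2$ and $k$ is odd. Flip the labels at the constant rate $\eta=\frac12-\frac{q^3}{120k}$. Then the leave-out vote has $\liminf\mathrm{Err}\ge q^2/40$, however $M$ depends on $N$.*

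*Thus the binary leave-out vote with odd $k$ and $M\to\infty$ is consistent for every $\eta<1/2$ if and only if $q=0$.*

**Example.** Take label-preserving views, two classes, flip rate $0.4$, and the inclusive vote with $k=10$. With an invariant extractor, the error tends to $\mathbb P(\mathrm{Bin}(11,0.4)\ge6)\approx0.247$ for every $M$.

If $q=0$, Corollary 3.3 makes the flags asymptotically independent given instance $0$. Each is wrong with probability $0.367$ for a corrupted instance and $0.166$ for a clean one. The limiting error is about $0.042$ at $M=21$, and it tends to $0$ as $M\to\infty$. Exact invariance may improve $\delta_k$, but it removes this gain.

**Remark 4.2.** The order $1/a_0$ of the exponent cannot be improved. Use the equal-coordinates example of Section 3.2, where $a_0=1/G$, with binary flips at rate $\eta>0$ and the leave-out vote. With probability tending to $\eta^{4kG}$, the $4kG$ instances nearest in $U_1$ all have class $Y_0$ and are all corrupted. The rank of the $k$th instance drawing the same $g$ as instance $0$ has mean $kG$. By Markov's inequality, each epoch is then wrong with probability at least $3/4$. Hence $\liminf\mathrm{Err}\ge\frac12\eta^{4k/a_0}$.

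### 4.2 How Fast Does It Vanish?

**Theorem 4.3.** *Suppose all views lie in the unit ball of $\mathbb R^D$, and $A_x(\mathbb B(z,u))\le bu^s$ for all $x,z,u$, where $0<s\le D$. For either vote with $\Delta>0$,*
$$\mathrm{Err}\le\frac{2\delta_k}{\Delta}+4^D\left(\frac{4bD}{s\Delta^2}\right)^{D/s}\frac{k+1}{N+1}+e^{-\Delta^2M/4}.$$

For $M\ge4\Delta^{-2}\log N$, the error is a constant multiple of the clean-label quantity $\delta_k$, plus $O(1/N)$. The second constant is large in high dimension. The next theorem has no dependence on $D$.

### 4.3 Could Another Detector Do Better?

We now fix the instances and let the views lie in any separable metric space. Ties may be broken by any rule that ignores the labels. Let $A_n$ be the law of the views of instance $n$, with support $O_n$. The noisy labels are independent signs with means
$$\theta_n=Y_n(1-2\eta_n),\qquad 0\le\eta_n\le1/2.$$
Detection at instance $0$ is hard when $|\theta_0|$ is small.

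Let $\rho$ be a pseudometric on the instances, which measures their difference in content. For constants $b\ge1$, $s>0$ and $0<\alpha\le1$, assume:

- **(A1)** $b^{-1}u^s\le A_n(\mathbb B(z,u))\le bu^s$ for all $n$, $z\in O_n$ and $0<u\le1$.
- **(A2)** $b^{-1}\rho(0,j)\le\operatorname{dist}(z,O_j)\le b\rho(0,j)$ for all $j$ and $z\in O_0$.
- **(A3)** $|\theta_i-\theta_j|\le\rho(i,j)^\alpha$ for all $i,j$.

Conditions (A1) and (A2) hold if a view is a bi-Lipschitz function of the content and of a style vector drawn uniformly from $[0,1]^s$. The detector does not need to know that function.

Let $\rho_1\le\dots\le\rho_N$ be the sorted distances $\rho(0,j)$, and put
$$r=\min\Big\{1,\ \min_{1\le\ell\le N}\max(\rho_\ell,\ell^{-1/s})\Big\}.$$

**Theorem 4.4.** *Assume (A1) and (A2), and let $k$ be odd.*

*(a) For every $\theta$ satisfying (A3), the leave-out vote has*
$$\mathrm{Err}\le2\exp\!\left(-\frac{c\,\theta_0^2}{r^{2\alpha}+r^s+1/M}\right),$$
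*where $c>0$ depends only on $k,s,\alpha,b$.*

*(b) Let $s=2\alpha$. For every detector, even one that knows $\rho$ and all the $A_n$, there is a $\theta$ satisfying (A3) with $|\theta_0|=r^\alpha/4$ and $\mathrm{Err}\ge0.3$.*

Take $s=2\alpha$ and $M\ge r^{-s}$, for which $M\ge N$ always suffices. Then the epoch loop is reliable once $|\theta_0|$ exceeds a constant times $r^\alpha$, and no detector is reliable at $r^\alpha/4$. If $\rho_\ell\asymp(\ell/N)^{1/d}$, this scale is the usual $N^{-\alpha/(2\alpha+d)}$. The algorithm knows neither $d$ nor the local density, and both may vary between instances.

The reason is that two balance equations coincide. If $\ell$ instances have content within distance $r$, about $\ell r^s$ of their views fall within that distance. The neighbor search therefore stops at $\ell r^s\approx1$. Squared bias equals variance at $r^{2\alpha}\approx1/\ell$, which is the same equation when $s=2\alpha$.

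In particular, one can append two fresh uniform coordinates to deterministic features in every epoch. The majority of the resulting 1-NN votes then resolves Lipschitz signals at the optimal scale, up to a universal constant, in every metric space.

## 5. Conclusions

The epoch loop of SimiFeat can do the work of a growing neighborhood. The atoms of the augmentation determine whether it removes the error floor, and the dimension of the augmentation determines how far it smooths. Our optimality result requires $s=2\alpha$ and does not give adaptation to unknown smoothness. We have not analyzed the estimated thresholds of the ranking variant.

## Appendix A. Proofs for Section 3

### A.1 Proof for Theorem 3.2

We use the Lebesgue–Besicovitch theorem (Mattila, 1995, Chapter 2). For a Borel probability $\nu$ on $\mathbb R^D$ and a bounded measurable $h$, the $\nu$-average of $h$ over $\mathbb B(z,r)$ tends to $h(z)$ as $r\downarrow0$, for $\nu$-almost every $z$.

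**Step 1: one instance.** Consider an instance with label $\widetilde Y$ and views $Z^1,\dots,Z^M$. Give each distinct view the mark $(I,\widetilde Y)$, where $I$ is the set of epochs in which it occurs.

Fix a nonempty $I$ and $i\in I$. Given $(X,\widetilde Y,Z^i)$, each other view equals $Z^i$ independently with probability $A_X(\{Z^i\})$. So, given $Z^i=z$, this view has mark $(I,y)$ with probability
$$\lambda_z(I,y)=\int a^{|I|-1}(1-a)^{M-|I|}\,\Lambda_z(da,\{y\}),$$
where $0^0=1$. By differentiation, for almost every $z$,
$$\mathbb P\big(\mathbb B(z,r)\text{ contains a view marked }(I,y)\big)=(\lambda_z(I,y)+o(1))\,\nu(\mathbb B(z,r)).\tag{1}$$

We also claim that, for almost every $z$,
$$\mathbb P\big(\mathbb B(z,r)\text{ contains two distinct views}\big)=o\big(\nu(\mathbb B(z,r))\big).\tag{2}$$
Put $h_l(u)=\mathbb P(0<\|Z^1-Z^2\|\le1/l\mid Z^1=u)$. For $2r\le1/l$, the left side of (2) is at most $M^2\int_{\mathbb B(z,r)}h_l\,d\nu$. After division by $\nu(\mathbb B(z,r))$, its upper limit is at most $M^2h_l(z)$. This holds simultaneously for all integers $l\ge1$ outside a null set. Since $h_l(z)\downarrow0$ almost everywhere, (2) follows.

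**Step 2: all instances.** Fix $z$ in the support of $\nu$ satisfying (1), (2) and the no-ties condition. Place each distinct view $u$ of instances $1,\dots,N$ at time
$$N\nu\big(\mathbb B(z,\|u-z\|)\big).$$
The function $r\mapsto\nu(\mathbb B(z,r))$ is continuous, vanishes at $0$, and is positive for $r>0$. So for fixed $t>0$ and large $N$, the locations with time at most $t$ form a ball of mass $t/N$, whose radius tends to $0$.

By (1), one instance contributes a point marked $(I,y)$ to $(t,t']$ with probability $(\lambda_z(I,y)(t'-t)+o(1))/N$. By (2), it contributes two points to $[0,T]$ with probability $o(1/N)$.

The instances are independent. The Poisson limit of the multinomial distribution therefore shows that the marked points converge to a Poisson process with intensity $\lambda_z(I,y)\,dt$. With probability tending to $1$, different points in $[0,T]$ belong to different instances.

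For each epoch $m$ we have $\sum_{I\ni m}\sum_y\lambda_z(I,y)=1$. Thus in the limit every epoch collects $k$ points in finite time, and all times are distinct. The configuration is determined by the order of the finitely many marks seen until then. It is an almost surely continuous function of the limit process, so it converges in distribution.

**Step 3: identification.** In Definition 3.1, mark each neighbor by its label and the set $I$ of epochs in which it is present. The recurring neighbors marked $(I,y)$ have rate
$$\int_{a>0}a^{|I|}(1-a)^{M-|I|}\,\frac{\Lambda_z(da,\{y\})}{a}.$$
Fresh neighbors add $\Lambda_z(\{0\},\{y\})$ when $|I|=1$. By the Poisson marking theorem, the different marks give independent processes with total rates $\lambda_z(I,y)$. This proves the first claim.

For the second, the flags are i.i.d. given the data, and in the limit experiment they are i.i.d. given the recurring neighbors. In both cases, the $L$th moment of the conditional flag probability is the probability that epochs $1,\dots,L$ all flag. The first claim with $M=L$ gives convergence of every moment. On $[0,1]$ this implies convergence in distribution. ∎

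### A.2 Proof for Corollary 3.3

Let $F_N(z)$ be the anchored flag probability given the data. If $q=0$, there are no recurring neighbors at almost every $z$. The limit in Theorem 3.2 is then the constant $\Phi(z,\widetilde Y_0)$.

Instance $0$ is independent of the others, so bounded convergence gives
$$\mathbb E\big|F_N(Z_0^1)-\Phi(Z_0^1,\widetilde Y_0)\big|\to0.$$
The unanchored flag probability is $\int F_N\,dA_{X_0}$, and Jensen's inequality finishes the proof. ∎

### A.3 Proof for Proposition 3.4

For $L\ge2$, let $J_L(z)$ be the expected number of neighbors common to $L$ lists in the limit experiment. By Theorem 3.2, it is the limit of the corresponding anchored expectation.

Points present in all $L$ epochs have rate $\mathbb E[a^{L-1}\mid Z=z]$. Such a point at time $t$ belongs to all the lists exactly when each epoch has fewer than $k$ earlier points. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives
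$$J_L(z)=\mathbb E[a^{L-1}\mid Z=z]\int_0^\infty\mathbb P(\text{each of the $L$ epochs has fewer than $k$ points before }t)\,dt.\tag{3}$$
The integral is at most $\int_0^\infty\mathbb P(\mathrm{Poi}(t)<k)\,dt=k$.

By Jensen's inequality over the view of instance $0$,
$$\mathbb E\sum_j\mathbb P(j\in S^1\mid\mathbf X)^L\le\mathbb E\sum_j\mathbb P(j\in S^1\mid\mathbf X,Z_0^1)^L.$$
The right side is the expected size of the intersection of $L$ lists anchored at $Z_0^1$. Bounded convergence yields
$$\limsup_N\ \mathbb E\sum_j\mathbb P(j\in S^1\mid\mathbf X)^L\le k\,\mathbb E a^{L-1}.\tag{4}$$
For $L=2$ the expectation on the left is $k\Omega_N$, which proves the upper bound.

For the lower bound, take $L=2$ in (3). Given the number of common points before $t$, the two counts are i.i.d. By Jensen's inequality, the integrand is at least $\mathbb P(\mathrm{Poi}(t)<k)^2$. The integral is thus at least $\mathbb E\min(\Gamma,\Gamma')$, where $\Gamma,\Gamma'$ are independent sums of $k$ unit exponentials. The minimum of two sums is at least the sum of the termwise minima, so this is at least $k/2$.

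Write $\bar a(z)=\mathbb E[a\mid Z=z]$. Given $Z_0^1=z$, the event $Z_0^2=z$ has probability $\bar a(z)$ and is independent of the other instances. Restricting to this event gives
$$\liminf\Omega_N\ge\frac{\mathbb E[\bar a(Z)J_2(Z)]}{k}\ge\frac{\mathbb E\,\bar a(Z)^2}{2}\ge\frac{q^2}{2}.\qquad∎$$

**The two examples.** Here $a\equiv q$ and $k=1$, so (3) equals $q\int_0^\infty e^{-(2-q)t}dt=q/(2-q)$. With probability tending to $1$, the neighbor is selected among the instances that drew the same $g$ as instance $0$.

With equal coordinates, the law of this selection given $\mathbf X$ does not depend on $g$. The overlap therefore has the anchored limit. With independent coordinates, selections for different $g$ are independent and uniform over the instances. Only the event of equal $g$, which has probability $q$, contributes to the limit.

### A.4 Proof for Proposition 3.5

We use Finner's (1992) inequality. Let $f_S\ge0$ be functions of independent variables, with $f_S$ depending only on those indexed by $S$. If $c_S\ge0$ and $\sum_{S\ni j}c_S\le1$ for every $j$, then
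$$\mathbb E\prod_Sf_S^{c_S}\le\prod_S(\mathbb Ef_S)^{c_S}.$$
The tail bound we derive from it is a weighted form of that of Gavinsky et al. (2015).

Condition on $\mathbf X$ and $\widetilde Y_0$. The other labels are then independent, and independent of the lists. Let $\pi_S$ be the probability of list $S$. Let $e_S\in[0,1]$ be the probability of a wrong flag given that list and its labels. Put
$$H=\sum_S\pi_Se_S,\qquad h=\mathbb EH.$$

Apply Finner's inequality with $c_S=\pi_S/w$ and $f_S=\exp(\lambda w(e_S-\mathbb Ee_S))$. Hoeffding's lemma gives $\mathbb Ef_S\le e^{\lambda^2w^2/8}$, and $\sum_Sc_S=1/w$. Hence
$$\mathbb Ee^{\lambda(H-h)}\le e^{\lambda^2w/8}.$$
Given the labels, the number $W$ of wrong flags is $\mathrm{Bin}(M,H)$. A second use of Hoeffding's lemma gives $\mathbb Ee^{\lambda(W/M-h)}\le e^{\lambda^2(w+1/M)/8}$. Therefore
$$\mathbb P(W>M/2\mid\mathbf X,\widetilde Y_0)\le\exp\!\left(-\frac{2(1/2-h)_+^2}{w+1/M}\right).\tag{5}$$
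This argument also applies to fixed instances in any separable metric space.

Let $\delta(\mathbf X)$ be the conditional probability that $S^1$ contains a clean class other than $Y_0$. Then $h\le\varepsilon+\delta(\mathbf X)$, and $\mathbb P(\delta(\mathbf X)>t)\le\delta_k/t$ by Markov's inequality. Applying (5) on the complementary event proves the proposition. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof for Theorem 4.1

**Part (a).** Apply Theorem 3.2 with $M=1$ and clean labels in place of noisy ones. Since $Y$ is a function of $Z$, this gives $\delta_k\to0$.

For $u>0$ and $L\ge2$, inequality (4) and Markov's inequality give
$$\limsup_N\mathbb P(w>a_0+u)\le\frac{k\,a_0^{L-1}}{(a_0+u)^L}.$$
Letting $L\to\infty$ shows that $\mathbb P(w>a_0+u)\to0$. In Proposition 3.5, now let $N\to\infty$, and then $u,t\downarrow0$.

**Part (b).** Write the labels as signs. Couple the flips for all rates by using the same uniform variables, and set
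$$V_\eta=Y_0\,\mathbb E\big[\mathrm{Maj}((\widetilde Y_j)_{j\in S^1})\mid\text{data}\big].$$
A flag is correct exactly when the majority of the neighbors equals $Y_0$. So each epoch is correct with conditional probability $(1+V_\eta)/2$. For every odd $M$, it follows that $\mathrm{Err}\ge\frac12\mathbb P(V_\eta<0)$.

At rate $1/2$ the noisy labels are uniform signs, independent of each other and of the instances. Hence $V_{1/2}$ is symmetric. The degree-one Fourier weight of majority is at least $2/\pi$ (O'Donnell, 2014, Section 5.3), and it is shared equally by the $k$ coordinates. The Fourier coefficients of majority depend only on the size of the set. For fixed lists $S,S'$, this gives
$$\mathbb E\big[\mathrm{Maj}(\widetilde Y_S)\mathrm{Maj}(\widetilde Y_{S'})\big]=\sum_{T\subseteq S\cap S'}\widehat{\mathrm{Maj}}(T)^2\ge\frac{2|S\cap S'|}{\pi k}.$$
By Proposition 3.4, $\liminf\mathbb EV_{1/2}^2\ge q^2/\pi$. Since $|V_{1/2}|\le1$, symmetry gives
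$$\liminf\mathbb P(V_{1/2}<-q/3)\ge\frac12\left(\frac{q^2}{\pi}-\frac{q^2}{9}\right)\ge\frac{q^2}{10}.$$

Changing the rate from $1/2$ to $\eta$ changes each label with probability $1/2-\eta$. Thus
$$\mathbb E|V_\eta-V_{1/2}|\le2k(1/2-\eta)=q^3/60.$$
By Markov's inequality, this difference is at least $q/3$ with probability at most $q^2/20$. Hence $\liminf\mathbb P(V_\eta<0)\ge q^2/20$, which proves (b). ∎

### B.2 Proof for Theorem 4.3

Work in one epoch, and let $R_n$ be the distance from $Z_n$ to its $(k+1)$st nearest other view. Let $R^{(j)}$ be the distance from $Z_0$ to its $k$th nearest view after instance $j$ is removed. Then $R^{(j)}\le R_0$, and $j\in S^1$ implies $Z_j\in\mathbb B(Z_0,R^{(j)})$. Given $\mathbf X$, this ball is independent of $Z_j$. Therefore
$$\mathbb P(j\in S^1\mid\mathbf X)\le\mathbb E\big[A_{X_j}(\mathbb B(Z_0,R^{(j)}))\mid\mathbf X\big].\tag{6}$$
It follows that $w\le b\,\mathbb E[R_0^s\mid\mathbf X]$. With $p=D/s\ge1$, Jensen's inequality gives $\mathbb Ew^p\le b^p\,\mathbb ER_0^D$.

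No point lies in $k+2$ of the open balls with centers $Z_n$ and radii $R_n/2$. Otherwise the center with the largest radius would have $k+1$ other views at distance less than its $R_n$. All these balls lie in the ball of radius $2$. Comparing volumes gives $\sum_nR_n^D\le4^D(k+1)$, and by exchangeability
$$\mathbb ER_0^D\le\frac{4^D(k+1)}{N+1}.$$

Take $t=\Delta/2$ in Proposition 3.5. Using $w+1/M\le2\max(w,1/M)$ and $e^{-x}\le(p/x)^p$, we obtain
$$\exp\!\left(-\frac{\Delta^2}{2(w+1/M)}\right)\le\left(\frac{4pw}{\Delta^2}\right)^p+e^{-\Delta^2M/4}.$$
Taking expectations finishes the proof. ∎

### B.3 Proof for Theorem 4.4

**Part (a).** The constants $C_i$ below depend only on $k,s,\alpha,b$. If $r=1$, the claim is trivial for $c\le\log2$. Otherwise at least $r^{-s}$ instances $j\ge1$ satisfy $\rho(0,j)\le r$.

*Radius.* Condition on $Z_0=z\in O_0$, and let $R$ be the distance to the $(k+1)$st nearest view. By (A2), the support of each of those instances contains a point within $2br$ of $z$. By (A1), for $0<u\le1$, its view lies within $2br+u$ of $z$ with probability at least $u^s/b$.

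A sum $T$ of independent Bernoulli variables satisfies $\mathbb P(T\le k)\le2^k\,\mathbb E2^{-T}\le2^ke^{-\mathbb ET/2}$. Hence
$$\mathbb P(R>2br+u)\le2^k\exp\!\left(-\frac{(u/r)^s}{2b}\right),\qquad0<u\le1.$$
Integrating this tail gives, uniformly in $z$,
$$\mathbb E\min(R,1)^p\le C_1r^p\qquad\text{for }p\in\{\alpha,s\}.\tag{7}$$

*Recurrence.* A ball of radius $u$ that meets $O_j$ lies in a ball of radius $2u$ centered in $O_j$. By (A1), every ball of radius $u$ therefore has $A_j$-mass at most $2^sb\min(u,1)^s$. For $u>1/2$ this is trivial. Combining (6) and (7) gives $w\le C_2r^s$.

*Bias.* By (A2), every neighbor $j$ has $\rho(0,j)\le bR$. By (A3),
$$|\theta_j-\theta_0|\le\min\{2,(bR)^\alpha\}\le2b\min(R,1)^\alpha.$$
Given the views, couple the labels of the neighbors with i.i.d. signs of mean $\theta_0$. Label $j$ differs from its partner with probability $|\theta_j-\theta_0|/2$. The majority of an odd number of these i.i.d. signs errs with probability at most $(1-|\theta_0|)/2$. By (7), the single-epoch error in (5) satisfies
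$$h\le\frac{1-|\theta_0|}{2}+C_3r^\alpha.$$

If $|\theta_0|\ge4C_3r^\alpha$, then (5) yields
$$\mathrm{Err}\le\exp\!\left(-\frac{\theta_0^2}{8(C_2r^s+1/M)}\right),$$
which implies the claim for small enough $c$. If $|\theta_0|<4C_3r^\alpha$, the claimed bound is at least $1$ whenever $16cC_3^2\le\log2$.

**Part (b).** We use the standard two-point method. Put $\tau=r^\alpha$ and
$$\theta_j^\pm=\pm\big(\tau/4-\rho(0,j)^\alpha\big)_+,$$
with all clean labels equal to $+1$ under $\theta^+$ and to $-1$ under $\theta^-$. Both vectors satisfy (A3), because $\rho^\alpha$ is a pseudometric.

Let $\ell$ be the number of $j\ge1$ with $\theta_j^+\ne0$. If $\ell\ge1$, then $\rho_\ell<r$, so the definition of $r$ forces $\ell^{-1/s}\ge r$. Thus $\ell\le r^{-s}=\tau^{-2}$. Including instance $0$,
$$\sum_{j=0}^N(\theta_j^+)^2\le(\tau^{-2}+1)\frac{\tau^2}{16}\le\frac18.$$
The squared Hellinger affinity of the two laws of the labels is $\prod_j(1-(\theta_j^+)^2)\ge7/8$. Their total variation distance is therefore at most $8^{-1/2}$. The views are independent of the labels and have the same law in both cases.

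A decision on instance $0$, together with $\widetilde Y_0$, gives a guess of $Y_0$ that is wrong exactly when the decision is wrong. Under one of the two laws, this happens with probability at least $(1-8^{-1/2})/2>0.3$. ∎
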